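# A Short Proof of the Finite-Sample Bound for Prediction-Powered Linear Regression

Claude

*Autonomous unpublished manuscript*

## 1 Preliminaries

Consider the regression model

$$Y=X^\top\theta^*+\varepsilon,\qquad \theta^*\in\mathbb R^d .$$

The data are $n$ copies $(X_i,Y_i)$ of $(X,Y)$ and $N$ copies $\tilde X_j$ of $X$, all independent. A predictor $f$ is fixed in advance. If it was trained on independent data, we condition on it.

**PPI estimator.** For $\lambda\in[0,1]$, the prediction-powered estimator $\hat\theta$ of [2, 3] minimizes

$$L^\lambda(\theta)=\frac1{2n}\sum_{i=1}^n\Big[(Y_i-X_i^\top\theta)^2-\lambda\big(f(X_i)-X_i^\top\theta\big)^2\Big]+\frac{\lambda}{2N}\sum_{j=1}^N\big(f(\tilde X_j)-\tilde X_j^\top\theta\big)^2 .$$

Write

$$\Delta=\hat\theta-\theta^*,\qquad r(X)=f(X)-X^\top\theta^*,\qquad \xi=\varepsilon-\lambda r(X).$$

We give a short proof of the sub-Gaussian error bound of [1, (14)–(15)] and of its stratified version [1, (27)].

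These statements need a correction. Their constant $C$ multiplies $\sqrt{\operatorname{Var}\xi}$, and **they are false if $C$ is read as an absolute constant**. We prove them with absolute constants when $\sqrt{\operatorname{Var}\xi}$ is replaced by the sub-Gaussian norm of $\xi$. This yields the printed form with $C$ proportional to the ratio of the two quantities. Section 3.3 shows that this dependence is optimal. It also shows that the stratified bound needs a tail assumption on $r(X)$.

**Earlier work.** The proof in [1], like the usual analysis of random-design least squares (e.g., [4]), controls the Gram matrix and the noise vector separately. It invokes a covariance concentration theorem and a vector Bernstein inequality, both normally proved from nets and the scalar Bernstein inequality. Weyl's inequality and a union bound then join the pieces.

Here one exponential moment, taken of the gradient near $\theta^*$, does all of this work, and no concentration theorem is quoted. The ingredients have precedents:

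- Locating an estimator by the sign of the gradient on a sphere is classical; see Portnoy [5].
- Noise and curvature are kept in one process in the offset method of Liang, Rakhlin and Sridharan [6].
- The average over two balls in Step 3 is due to Zhivotovskiy [7, Proposition 2], who applies it to sample covariances through Catoni's PAC-Bayesian method. We need only Jensen's inequality for it. A related spherical average appears in [8].

The simplification comes from applying this average once, to the gradient itself.

**Elementary facts.** Let $\|W\|_{\psi_p}=\inf\{b>0:\mathbb E e^{|W/b|^p}\le2\}$, and for vectors let $\|X\|_{\psi_2}=\sup_{\|u\|_2=1}\|u^\top X\|_{\psi_2}$. The inequalities $1+x^2\le e^{x^2}$ and $e^{|xy|}\le\frac12(e^{x^2}+e^{y^2})$ give

$$\mathbb EU^2\le\|U\|_{\psi_2}^2,\qquad \|UV\|_{\psi_1}\le\|U\|_{\psi_2}\|V\|_{\psi_2}.\tag{1}$$

If $\|W\|_{\psi_1}\le b$, $s\ge0$ and $sb\le1$, then

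$$\log\mathbb Ee^{s(W-\mathbb EW)}\le s^2b^2.\tag{2}$$

Indeed, rescale to $b=1$. By $\log x\le x-1$ and the exponential series, the left side is at most $\mathbb E[e^{sW}-1-sW]\le s^2\,\mathbb E[e^{|W|}-1]\le s^2$.

## 2 The Error Bound for the PPI Estimator

**Assumptions.**

(A1) $\|X\|_{\psi_2}\le K$, and $\Sigma=\mathbb E[XX^\top]$ satisfies $\lambda_{\min}(\Sigma)\ge\kappa_0>0$.

(A2) $\mathbb E[X\varepsilon]=0$ and $\|\varepsilon\|_{\psi_2}\le K_\varepsilon$.

(A3) $\|r(X)\|_{\psi_2}\le K_r$.

These follow from the assumptions of [1], which also require $\mathbb EX=0$ and $\mathbb E[\varepsilon\mid X]=0$.

**Theorem 1.** *Assume (A1)–(A3). Fix $\lambda\in[0,1]$ and $\delta\in(0,1)$, put $D=d+\log(1/\delta)$, and suppose that*

$$m:=\min(n,N)\ge 400\,K^4D/\kappa_0^2.\tag{3}$$

*Then, with probability at least $1-\delta$, the loss has a unique minimizer and*

$$\|\Delta\|_2\le\frac{10K\sqrt D}{\kappa_0}\,T,\qquad T:=\frac{\|\xi\|_{\psi_2}}{\sqrt n}+\frac{\lambda K_r}{\sqrt N}.\tag{4}$$

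*In particular, if $\gamma\ge1$ and $\|\xi\|_{\psi_2}\le\gamma\sqrt{\operatorname{Var}\xi}$, then the bound of [1] holds with $C=5\gamma/2$:*

$$\|\Delta\|_2\le\frac4{\kappa_0}\left[CK\sqrt{\frac Dn}\sqrt{\operatorname{Var}\big(\varepsilon-\lambda r(X)\big)}+\lambda\,CKK_r\sqrt{\frac DN}\right].\tag{5}$$

The constant need not depend on $\lambda$. If $\mathbb E[\varepsilon\mid X]=0$, as in [1], then $\operatorname{Var}\xi\ge\operatorname{Var}\varepsilon$. So when $\operatorname{Var}\varepsilon>0$, the value $\gamma=(K_\varepsilon+K_r)/\sqrt{\operatorname{Var}\varepsilon}$ serves for every $\lambda$.

*Proof.* Fix any $R>0$ with $R\ge10K\sqrt D\,T/\kappa_0$. We show that, with probability at least $1-\delta$, the minimizer is unique and $\|\Delta\|_2<R$. This gives (4), by letting $R\downarrow0$ if $T=0$. The bound (5) is immediate from (4).

**Step 1: The gradient on a sphere.** Since the loss is quadratic, $-\nabla L^\lambda(\theta^*+h)=Z-Hh$, where $H$ is the Hessian. Define $F(u,v)=u^\top(Z-RHv)$. Explicitly,

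$$F(u,v)=\frac1n\sum_{i=1}^n(u^\top X_i)\big(\xi_i-(1-\lambda)R\,v^\top X_i\big)+\frac\lambda N\sum_{j=1}^N(u^\top\tilde X_j)\big(r(\tilde X_j)-R\,v^\top\tilde X_j\big).\tag{6}$$

The terms in $r$ cancel in expectation, so $\mathbb EF(u,v)=-R\,u^\top\Sigma v$. Let $G=F-\mathbb EF$, and let $\mathbb B$ be the closed unit ball of $\mathbb R^d$. It suffices to prove that the event

$$G(u,v)<\kappa_0R\quad\text{for all }u,v\in\mathbb B\tag{7}$$

has probability at least $1-\delta$.

Indeed, on this event $F(w,w)<0$ for every unit vector $w$. Adding the inequalities for $w$ and $-w$ gives $w^\top Hw>0$, so the minimizer is unique and $H\Delta=Z$. If $\Delta\ne0$, take $w=\Delta/\|\Delta\|_2$ to get

$$0>F(w,w)=(\|\Delta\|_2-R)\,w^\top Hw .$$

Hence $\|\Delta\|_2<R$.

**Step 2: One exponential moment.** Fix $u,v\in2\mathbb B$. The $n+N$ summands of (6) are independent. By (1), the labeled and unlabeled summands have $\psi_1$ norms at most

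$$b=\frac{2K}n\big(\|\xi\|_{\psi_2}+2(1-\lambda)RK\big),\qquad \tilde b=\frac{2K\lambda}N\big(K_r+2RK\big),$$

respectively. Put $B=(nb^2+N\tilde b^2)^{1/2}\le\sqrt n\,b+\sqrt N\,\tilde b$. Then

$$B\le2KT+\frac{4RK^2}{\sqrt m}\le\frac{2\kappa_0R}{5\sqrt D},\tag{8}$$

because the choice of $R$ and (3) make each of the two terms at most $\kappa_0R/(5\sqrt D)$.

Take $s=5D/(2\kappa_0R)$, so that $sB\le\sqrt D$. By (1) we have $\kappa_0\le K^2$, so $m\ge D$ and $s\max(b,\tilde b)\le sB/\sqrt m\le1$. Thus (2) applies to each summand, and

$$\mathbb Ee^{sG(u,v)}\le e^{s^2B^2}\le e^D.\tag{9}$$

**Step 3: Averaging and the final bound.** Let $I$ be the average of $e^{sG}$ over $2\mathbb B\times2\mathbb B$ with respect to volume. By (9) and Fubini's theorem, $\mathbb EI\le e^D$.

Suppose that (7) fails at $(u,v)$. The set $(u+\mathbb B)\times(v+\mathbb B)$ lies in $2\mathbb B\times2\mathbb B$ and fills a fraction $4^{-d}$ of it. Since $G$ is affine in each argument, its average over this set is $G(u,v)$. Jensen's inequality gives

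$$I\ge4^{-d}e^{sG(u,v)}\ge4^{-d}e^{5D/2}.$$

By Markov's inequality and $4<e^{3/2}$, this has probability at most $4^de^{-3D/2}\le\delta$. ∎

**(Optional refinement: all $\lambda$ at once.)** Assume (A1)–(A3) with $K_\varepsilon>0$, and assume (3) with $1600$ in place of $400$. Set

$$R_\lambda=\frac{20K\sqrt D}{\kappa_0}\left(\frac{K_\varepsilon+\lambda K_r}{\sqrt n}+\frac{\lambda K_r}{\sqrt N}\right).$$

Apply Steps 2–3 at $\lambda=0$ and $\lambda=1$, with $R=R_\lambda$ and with $\kappa_0/2$ in place of $\kappa_0$. With probability at least $1-2\delta$, both endpoints satisfy $G<\kappa_0R_\lambda/2$ on $\mathbb B\times\mathbb B$.

Taking $v=0$ gives $\|Z\|_2\le\kappa_0R_\lambda/2$. Adding the inequalities at $(w,w)$ and $(-w,-w)$ for unit $w$ gives $\lambda_{\min}(H)\ge\kappa_0/2$. Since $Z$, $H$ and $R_\lambda$ are affine in $\lambda$, both bounds extend to $[0,1]$. Hence $\|\Delta\|_2\le R_\lambda$ for all $\lambda\in[0,1]$ on this one event, and $\lambda$ may be chosen from the data.

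## 3 The Error Bound for Stratified PPI

Let $S\in\{1,\dots,J\}$ be a stratum label with $\mathbb P(S=k)=w_k>0$. From the conditional law given $S=k$ we draw $n_k$ labeled and $N_k$ unlabeled observations, all independent. The stratified estimator [9] minimizes $\sum_kw_kL_k^{\lambda_k}$, where $L_k^{\lambda_k}$ is the loss of Section 1 computed in stratum $k$.

### 3.1 Assumptions

Write $\|\cdot\|_{\psi_2,k}$ for the norm under the conditional law given $S=k$. For every $k$, assume:

(B1) $\|X\|_{\psi_2,k}\le K$, and the pooled matrix $\Sigma$ satisfies $\lambda_{\min}(\Sigma)\ge\kappa_0>0$.

(B2) $\mathbb E[X\varepsilon]=0$ and $\|\varepsilon\|_{\psi_2,k}<\infty$.

(B3) $\|r(X)\|_{\psi_2,k}\le K_{r,k}$.

Assumption (A3) implies (B3) with finite $K_{r,k}$. The list in [1, Section 3.1] asks only for a second moment of $r(X)$, although the proof there uses exponential tails.

**Theorem 2.** *Assume (B1)–(B3). Fix $\lambda_1,\dots,\lambda_J\in[0,1]$ and $\delta\in(0,1)$, and suppose that $m:=\min_k\min(n_k,N_k)$ satisfies the lower bound in (3). Put $\tau_k=\|\varepsilon-\lambda_kr(X)\|_{\psi_2,k}$. Then, with probability at least $1-\delta$, the stratified loss has a unique minimizer and*

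$$\|\Delta\|_2\le\frac{10K\sqrt D}{\kappa_0}\,T,\qquad T:=\Big(\sum_k\frac{w_k^2\tau_k^2}{n_k}\Big)^{1/2}+\Big(\sum_k\frac{w_k^2\lambda_k^2K_{r,k}^2}{N_k}\Big)^{1/2}.\tag{10}$$

Suppose also that, for all $k$,

$$\tau_k^2\le\gamma^2\operatorname{Var}\big(\varepsilon-\lambda_kr(X)\mid S=k\big),\qquad K_{r,k}\le\gamma\sigma_{r,k},$$

where $\sigma_{r,k}^2\ge\mathbb E[r(X)^2\mid S=k]$ is the moment bound used in [1]. Then (10) gives [1, (27)] with $C=5\gamma/2$. Unlike [1], the sample-size condition has no $\log J$ term, and the eigenvalue bound is needed only for the pooled matrix.

### 3.2 Main Proof

Choose $R$ and define $F$ as in Section 2. Now $F$ is the $w_k$-weighted sum of the expressions (6) over the strata, and again $\mathbb EF(u,v)=-R\,u^\top\Sigma v$. For $u,v\in2\mathbb B$, the summands from stratum $k$ have $\psi_1$ norms at most

$$b_k=\frac{2Kw_k}{n_k}\big(\tau_k+2(1-\lambda_k)RK\big),\qquad \tilde b_k=\frac{2Kw_k\lambda_k}{N_k}\big(K_{r,k}+2RK\big).$$

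Let $B^2=\sum_k(n_kb_k^2+N_k\tilde b_k^2)$. The nonnegative numbers $w_k(1-\lambda_k)$ and $w_k\lambda_k$ together sum to one, so their squares sum to at most one. The Euclidean triangle inequality therefore gives $B\le2KT+4RK^2/\sqrt m$, and (8) holds.

Every $b_k$ and $\tilde b_k$ is at most $B/\sqrt m$, and averaging (1) over the strata gives $\kappa_0\le K^2$. So (9) holds as before. Steps 1 and 3 are unchanged. ∎

### 3.3 Why the corrections are needed

In each example $d=1$, $\theta^*=0$, there is one stratum, and $\eta$ is a random sign independent of $X$. All three have $\mathbb EX=0$ and $\mathbb E[\varepsilon\mid X]=0$.

**The constant must grow linearly in $\gamma$.** Let $X$ be a random sign, $f\equiv1$ and $\varepsilon=\sigma\eta$ with $0\le\sigma\le1$. Take $\lambda=1$, $N=n^2$ and $\delta=1/4$. Then $\kappa_0=1$, $K=K_r=1/\sqrt{\log2}$, $\operatorname{Var}\xi=\sigma^2$, and

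$$\sqrt n\,\Delta=\frac1{\sqrt n}\sum_iX_i(\varepsilon_i-1)+\frac{\sqrt n}N\sum_j\tilde X_j\ \Longrightarrow\ \mathcal N(0,1+\sigma^2).$$

Multiplied by $\sqrt n$, the right side of (5) tends to $4CK\sigma\sqrt{1+\log4}\le8C\sigma$. A standard normal variable exceeds $1$ in absolute value with probability greater than $1/4$. So (5) can hold for all large $n$ only if $8C\sigma\ge1$.

For $\sigma=0$, no constant works. For $\sigma>0$, the value $\gamma=5/(2\sigma)$ is admissible because $|\xi|\le2$, and $C\ge\gamma/20$ is necessary. The constant $5\gamma/2$ in Theorem 1 is therefore optimal up to an absolute factor.

**Centering or a remainder term does not help.** Let $X\sim\mathcal N(0,1)$, $f\equiv0$, $\lambda=0$ and $\varepsilon=\eta\,\mathbf 1\{|X|>t\}$. Then $\xi=\varepsilon$ is centered, and $\sqrt n\,\Delta$ is asymptotically normal with variance $\mathbb E[X^2\varepsilon^2]\ge t^2\operatorname{Var}\varepsilon$. At $\delta=1/4$, this forces $C$ to grow at least linearly in $t$, while $K$ and $\kappa_0$ stay fixed. The same is true if a term of order $o(n^{-1/2})$ is added to (5).

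**A second moment of $r(X)$ is not enough.** Let $X$ be uniform on $[-2,-1]\cup[1,2]$, and take $\varepsilon=0$, $\lambda=1$ and $N=n$. Choose $f$ so that $Xf(X)$ is symmetric with $\mathbb P(|Xf(X)|>t)=t^{-3}$ for $t\ge1$. Then $\mathbb E\,r(X)^2\le3$.

Here $1\le H\le4$, and $nZ$ is a sum of $2n$ independent copies of $Xf(X)$. By symmetry,

$$\mathbb P(|\Delta|>t)\ge\tfrac12(4nt)^{-3}\qquad(t\ge1).$$

With $\delta=e^{-an}$ and $a>0$ small, [1, (27)] would give $\mathbb P(|\Delta|>t)\le e^{-an}$ for some fixed $t\ge1$ and all large $n$. This is impossible, even if $C$ depends on the distribution.
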